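\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bdelta}{{\boldsymbol\delta}}
\newcommand{\bpsi}{{\boldsymbol\psi}}
\newcommand{\bLambda}{{\boldsymbol\Lambda}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
\newcommand{\bXi}{{\boldsymbol\Xi}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}\newcommand{\bR}{\mathbf R}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}\newcommand{\br}{\mathbf r}\newcommand{\bv}{\mathbf v}
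\newcommand{\bw}{\mathbf w}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Exact Generalization Error\\ for Weighted Fourier Feature Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares fitting of a Fourier series can be weighted on the coefficients and on the samples. Engquist, Ren and Yang computed the generalization error of this method exactly, in the over- and the underparameterized regimes. We give a self-contained proof of their theorem in about one page, by training on one Fourier mode at a time. In the underparameterized regime, which is the harder one, the error for a mode that the model cannot fit equals its mean squared training residual, and one orthogonal projection gives that residual. No trace expansion, circulant diagonalization or block inversion is needed. We correct two misprints in the original statement. The same argument covers noisy data and more general weights.
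\end{abstract}

\section{Introduction}\label{SEC:Intro}

Suppose that the random Fourier feature (RFF) model
\[
	f_\btheta(x)=\sum_{\ell=0}^{P-1}\theta_\ell e^{\mathfrak i \ell x},\qquad x\in[0,2\pi],
\]
is observed at the $N\le P$ points $x_n=2\pi n/N$, $0\le n<N$. The samples form the vector $\by=\Psi\btheta$, where $\Psi_{n\ell}=\omega_N^{n\ell}$ and $\omega_N=e^{2\pi\mathfrak i/N}$. All indices start at $0$. Put $t_\ell=1+\ell$ and $\bLambda_{[m]}=\diag(t_0,\dots,t_{m-1})$. The coefficients are random, and for some $\gamma>0$ they satisfy
\begin{equation}\label{EQ:Prior}
	\bbE[\btheta]=\bzero,\qquad \bbE[\btheta\btheta^*]=c_\gamma\bLambda_{[P]}^{-2\gamma},\qquad c_\gamma=\Big(\sum_{\ell=0}^{P-1}t_\ell^{-2\gamma}\Big)^{-1}.
\end{equation}
The method of \citet{ERY} estimates the first $p\le P$ coefficients by
\begin{equation}\label{EQ:WLS}
	\wh\btheta=\bLambda_{[p]}^{-\beta}\wh\bw,\qquad
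	\wh\bw=\argmin_{\bw}\big\|\bLambda_{[N]}^{-\alpha}\big(\Psi_{[N\times p]}\bLambda_{[p]}^{-\beta}\bw-\by\big)\big\|^2 .
\end{equation}
Here $\Psi_{[N\times p]}$ consists of the first $p$ columns of $\Psi$, the norm is Euclidean, and $\wh\bw$ is the minimizer of least norm. Vectors in $\bbC^p$ are padded with zeros when compared with vectors in $\bbC^P$. The quantity of interest is the generalization error
\[
	\cE^0_{\alpha,\beta}(P,p,N)=\bbE\,\frac1{2\pi}\int_0^{2\pi}|f_{\wh\btheta}-f_\btheta|^2\,dx=\bbE\|\wh\btheta-\btheta\|^2 .
\]

\noindent\textbf{Previous work on exact errors for Fourier features.}
Building on the Fourier series model of \citet{BHX}, \citet{XCRW} evaluated this error for $\alpha=0$. The main theorem of \citet[Theorem 3.1]{ERY} adds the data weight $\bLambda_{[N]}^{-\alpha}$. Its proof first expands the error into traces of products of pseudoinverses. For $p>N$ it then diagonalizes circulant matrices, as \citet{XCRW} do. For $p<N$ it inverts a weighted Gram matrix in two ways and compares the blocks, which leads through a chain of matrix identities to the result. We know of no other proof for $p<N$ and $\alpha\ne0$.

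Several ideas used below are known. \citet[Section 4.1]{MVSS} described how a weighted minimum-norm interpolant spreads one mode over its aliases; see also \citet[Appendix A]{NMS}. \citet{PS} derived from this an exact error for band-limited targets. Our treatment of $p\ge N$ is their mechanism, with a direct verification. \citet{THJW} study the linear map from the true coefficients to the estimation error for general features. Finally, writing a weighted residual through the orthogonal complement of the design is classical in statistics, where it is known as Khatri's lemma \citep{Khatri,dHSW}. We prove what we need from these sources.

\medskip
\noindent\textbf{Main contributions of this work.}
We prove the theorem of \citet{ERY} in both regimes, for all real $\alpha$ and $\beta$, from the orthogonality of the discrete Fourier vectors and the defining properties of a least-squares solution. The step that shortens the proof is identity~\eqref{EQ:Key}, which replaces the error in the coefficients by the training residual. For $p<N$ we therefore never solve for the coefficients, and the block inversion disappears. The singular vectors in the statement enter only as an orthonormal basis of the space of weighted residuals.

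Section~\ref{SEC:Setup} fixes notation and Section~\ref{SEC:Clean} states the theorem. Its entire proof is in Appendices~\ref{APP:Lemma} and~\ref{APP:Main}. Sections~\ref{SEC:Noise} and~\ref{SEC:General} record by-products for noisy data and general weights.

\section{Weighted least-squares formulation for single modes}\label{SEC:Setup}

There are two regimes. In both, $P=\mu N$ with $\mu$ a positive integer.
\begin{itemize}
	\item[(i)] \emph{Overparameterized regime:} $p=\nu N$ with $\nu$ an integer and $1\le\nu\le\mu$.
	\item[(ii)] \emph{Underparameterized regime:} $1\le p\le N$.
\end{itemize}
Let $\bpsi_\ell$ be column $\ell$ of $\Psi$, let $\be_\ell$ denote a standard basis vector, and let $\equiv$ denote congruence modulo $N$. The relation $\omega_N^N=1$ and a geometric sum give
\begin{equation}\label{EQ:Alias}
	\bpsi_\ell=\bpsi_k\ \text{ if }\ell\equiv k,\qquad
	\bpsi_\ell^*\bpsi_k=\begin{cases}N,&\ell\equiv k,\\0,&\ell\not\equiv k.\end{cases}
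\end{equation}
We abbreviate
\[
	\bA=\Psi_{[N\times p]},\qquad \bB=\bLambda_{[p]}^{-\beta},\qquad \bD=\bLambda_{[N]}^{\alpha},\qquad \Phi=\bD^{-1}\bA\bB .
\]
The least-norm minimizer $\Phi^+\bv$ of $\|\Phi\bw-\bv\|$ depends linearly on $\bv$. It is the unique $\bw$ such that
\begin{equation}\label{EQ:MP}
	\bv-\Phi\bw\perp\ran\Phi\qquad\text{and}\qquad \bw\in\ran\Phi^* .
\end{equation}
Thus $\wh\btheta=\bR\by$ with $\bR=\bB\Phi^+\bD^{-1}$. For $0\le k<N$ and $0\le\ell<P$ we set
\[
	\br_k=\bR\bpsi_k,\qquad \kappa_\ell=\bbE|\theta_\ell|^2,\qquad s_k=\sum_{\ell\equiv k}\kappa_\ell .
\]
So $\br_k$ is the result of training on the single mode $e^{\mathfrak ikx}$, and $s_k$ is the total variance of the modes that have the same samples.

\section{Exact error for training with noise-free data}\label{SEC:Clean}

For $p<N$, let $\bG=(\bpsi_p,\dots,\bpsi_{N-1})$ and take any thin singular value decomposition
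\begin{equation}\label{EQ:SVD}
	\bD\bG=\bU\bSigma\bV^*,\qquad \bU\in\bbC^{N\times(N-p)} .
\end{equation}
The columns of $\bG$ are independent by~\eqref{EQ:Alias}, so $\bSigma$ is invertible. For $p=N$, sums involving these matrices are empty.

\begin{theorem}[Noise-free data; Engquist, Ren and Yang]\label{THM:Main}
Let $\btheta$ satisfy~\eqref{EQ:Prior} and let $\alpha,\beta\in\bbR$. In the overparameterized regime,
\begin{equation}\label{EQ:OP}
	\cE^0_{\alpha,\beta}(P,p,N)=1-2c_\gamma\sum_{k=0}^{N-1}\frac{\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-2\beta-2\gamma}}{\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-2\beta}}
	+c_\gamma\sum_{k=0}^{N-1}\frac{\big(\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-4\beta}\big)\big(\sum_{\eta=0}^{\mu-1}t_{k+N\eta}^{-2\gamma}\big)}{\big(\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-2\beta}\big)^2}.
\end{equation}
In the underparameterized regime,
\begin{equation}\label{EQ:UP}
	\cE^0_{\alpha,\beta}(P,p,N)=c_\gamma\sum_{\ell=N}^{P-1}t_\ell^{-2\gamma}+c_\gamma\sum_{k=0}^{p-1}\chi_k-c_\gamma\sum_{k=p}^{N-1}\chi_k
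	+N\sum_{i,j=0}^{N-p-1}\frac{\wt e_{ij}\,\wh e_{ji}}{\Sigma_{ii}\Sigma_{jj}},
\end{equation}
where
\[
	\chi_k=\sum_{\eta=1}^{\mu-1}t_{k+N\eta}^{-2\gamma},\qquad
	\wt e_{ij}=\sum_{n=0}^{N-1}t_n^{2\alpha}\,\overline U_{ni}U_{nj},\qquad
	\wh e_{ij}=\sum_{m=0}^{N-p-1}c_\gamma\big(t_{p+m}^{-2\gamma}+\chi_{p+m}\big)\overline V_{mi}V_{mj}.
\]
\end{theorem}

\citet{ERY} define $\chi_k$ by a longer sum, which reduces to the one above by~\eqref{EQ:Alias}. Their definition of $\wh e_{ij}$ contains two misprints: the factor $c_\gamma$ on $\chi_{p+m}$ is missing, and the indices of $\bV$ are transposed. Appendix~\ref{APP:Misprints} shows that each correction is necessary. The formulas are otherwise theirs.

The proof also explains~\eqref{EQ:UP}. The first three terms add up to $2c_\gamma\sum_{k<p}\chi_k$. They count the modes $\ell\ge N$ that are aliases of a fitted mode. Such a mode is charged twice, once for being missed and once for appearing at the wrong frequency. The last term counts the modes whose samples are orthogonal to those of all fitted modes. An unweighted fit ignores these modes, whereas a weighted fit responds to them. This gives the following comparison, in the spirit of the Gauss--Markov theorem.

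\begin{corollary}[Cost of data weighting]\label{COR:Cost}
In the underparameterized regime with $p<N$, we have $\cE^0_{\alpha,\beta}(P,p,N)>\cE^0_{0,\beta}(P,p,N)$ for every $\alpha\neq0$.
\end{corollary}

\section{Exact error for training with noisy data}\label{SEC:Noise}

The vectors $\br_k$ also determine the effect of noise. Let $\wh\btheta^\delta=\bR(\by+\bdelta)$, where $\bdelta$ is independent of $\btheta$ and $\bbE[\bdelta\bdelta^*]=\sigma^2\bI_N$. Let $\bH$ be the matrix with entries $\wt e_{ij}/(\Sigma_{ii}\Sigma_{jj})$. For $q=1,2$, define
\[
	\tau_q=\frac1{N^q}\sum_{k=0}^{N-1}\Bigg(\frac{\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-4\beta}}{\big(\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-2\beta}\big)^2}\Bigg)^{q}\ \text{ in regime (i)},\qquad
	\tau_q=\frac{2p-N}{N^q}+\tr(\bH^q)\ \text{ in regime (ii)}.
\]

\begin{corollary}[Noisy data]\label{COR:Noise}
In both regimes,
\[
	\bbE\|\wh\btheta^\delta-\btheta\|^2=\cE^0_{\alpha,\beta}(P,p,N)+\sigma^2\tau_1 .
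\]
The variance of $\bbE_\btheta\|\wh\btheta^\delta-\btheta\|^2$ over $\bdelta$ equals $\sigma^4\tau_2$ for circular complex Gaussian noise. For centered real Gaussian noise with $\sigma>0$ it is at most $2\sigma^4\tau_2$, with equality exactly when $\bR^*\bR$ is real.
\end{corollary}

This is the counterpart of \citet[Lemma 4.1]{ERY}, without the restriction $p>N/2$. The factor $1/N$ in $\tau_1$ in regime (i) appears in their proof, though not in their statement. Their variance $2\sigma^4\tau_2$ is in general only an upper bound. For example, when $N=3$, $p=2$ and $\alpha=0$, the matrix $\bR^*\bR=(\bpsi_0\bpsi_0^*+\bpsi_1\bpsi_1^*)/9$ is not real.

\section{Extension to general weights}\label{SEC:General}

Neither the power laws nor the divisibility conditions matter in the proof, and the data weight need not be diagonal.

\begin{theorem}[General weights]\label{THM:General}
Let $1\le N,p\le P$ and $\bbE[\btheta\btheta^*]=\diag(\kappa_\ell)$. Let $\bB=\diag(b_\ell)$ with all $b_\ell>0$, let $\bD$ be Hermitian positive definite, and let $\wh\btheta=\bR\by$. If $p\ge N$, put $\rho_k=\sum_{\ell\equiv k,\,\ell<p}b_\ell^2$. Then
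\[
	\bbE\|\wh\btheta-\btheta\|^2=\sum_{k=0}^{N-1}\Big(s_k-\frac{2}{\rho_k}\sum_{\ell\equiv k,\,\ell<p}\kappa_\ell b_\ell^2+\frac{s_k}{\rho_k^2}\sum_{\ell\equiv k,\,\ell<p}b_\ell^4\Big).
\]
If $p\le N$, then
\[
	\bbE\|\wh\btheta-\btheta\|^2=2\sum_{k=0}^{p-1}(s_k-\kappa_k)+N\sum_{m=0}^{N-p-1}s_{p+m}\big\|\bD^2\bG(\bG^*\bD^2\bG)^{-1}\be_m\big\|^2 .
\]
\end{theorem}

The two corollaries and this theorem are proved in Appendix~\ref{APP:Rest}.

\section{Concluding remarks}

On a uniform grid, the error of the weighted method is determined by $N$ single-mode fits. For $p\ge N$ each fit is an explicit average of aliases. For $p<N$ each fit either reproduces its samples or has an error that can be read from its residual. We have dealt only with exact errors; the asymptotic bounds in \citet[Theorems 4.2 and 5.1]{ERY} are separate statements and are not considered here.

The reduction to single modes holds for any linear estimator when the coefficients are uncorrelated. The passage from error to residual uses the orthogonality in~\eqref{EQ:Alias}. It would be interesting to find a substitute for it on irregular grids.

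\appendix

\section{Proof of main results}

\subsection{Reduction to single modes}\label{APP:Lemma}

\begin{lemma}[Error as a sum over modes]\label{LMMA:Modes}
If $\bbE[\btheta\btheta^*]$ is diagonal, then
\begin{equation}\label{EQ:Modes}
	\bbE\|\wh\btheta-\btheta\|^2=\sum_{k=0}^{N-1}\sum_{\ell\equiv k}\kappa_\ell\,\|\br_k-\be_\ell\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By linearity and~\eqref{EQ:Alias}, $\wh\btheta-\btheta=\sum_k\sum_{\ell\equiv k}\theta_\ell(\br_k-\be_\ell)$. The cross terms in its squared norm have mean zero.
\end{proof}

\subsection{Proof of Theorem~\ref{THM:Main}}\label{APP:Main}

\begin{proof}[Proof of Theorem~\ref{THM:Main} (Overparameterized Regime)]
Fix $k$, and put $\rho_k=\sum_{\eta=0}^{\nu-1}t_{k+N\eta}^{-2\beta}$ and $\bw=\Phi^*\bD\bpsi_k/(N\rho_k)$. By~\eqref{EQ:Alias}, the vector $\bB\bw=\bB^2\bA^*\bpsi_k/(N\rho_k)$ has entries
\begin{equation}\label{EQ:Spread}
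	(\bB\bw)_\ell=\begin{cases}t_\ell^{-2\beta}/\rho_k,&\ell\equiv k,\ \ell<p,\\0,&\text{otherwise}.\end{cases}
\end{equation}
These entries sum to $1$, so $\bA\bB\bw=\bpsi_k$. Hence $\bw$ satisfies~\eqref{EQ:MP} with $\bv=\bD^{-1}\bpsi_k$, and $\br_k=\bB\bw$. Insert
\[
	\|\br_k-\be_\ell\|^2=1-2(\br_k)_\ell+\|\br_k\|^2
\]
into~\eqref{EQ:Modes}. Since $\kappa_\ell=c_\gamma t_\ell^{-2\gamma}$ and $\sum_\ell\kappa_\ell=1$, these three terms give the three terms of~\eqref{EQ:OP}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Main} (Underparameterized Regime)]
First let $k<p$. The columns of $\bA$ are independent and $\bpsi_k$ is one of them, so $\br_k=\be_k$. Then $\|\br_k-\be_\ell\|^2$ is $0$ for $\ell=k$ and $2$ otherwise. These $k$ contribute $2c_\gamma\sum_{k<p}\chi_k$ to~\eqref{EQ:Modes}. This is the sum of the first three terms of~\eqref{EQ:UP}, because $\sum_{\ell=N}^{P-1}t_\ell^{-2\gamma}=\sum_{k=0}^{N-1}\chi_k$.

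Now let $k=p+m$ with $0\le m<N-p$, and consider the residual $\bz_k=\bpsi_k-\bA\br_k$. Every $\ell\equiv k$ has $\ell\ge p$, so $\be_\ell\perp\br_k$. Also, $\bpsi_k$ and the columns of $\bA$ are mutually orthogonal, each with squared norm $N$. Therefore
\begin{equation}\label{EQ:Key}
	\|\br_k-\be_\ell\|^2=1+\|\br_k\|^2=\frac1N\|\bz_k\|^2 .
\end{equation}
By~\eqref{EQ:MP}, $\bD^{-1}\bz_k$ is the orthogonal projection of $\bD^{-1}\bpsi_k$ onto $\ran(\bD^{-1}\bA)^\perp$. This space is $\ran(\bD\bG)=\ran\bU$, since $(\bD\bG)^*\bD^{-1}\bA=\bG^*\bA=\bzero$ and both spaces have dimension $N-p$. We have $\bU^*=\bSigma^{-1}\bV^*\bG^*\bD$ by~\eqref{EQ:SVD}, and $\bG^*\bpsi_k=N\be_m$ by~\eqref{EQ:Alias}. Thus
\begin{equation}\label{EQ:Residual}
	\bz_k=\bD\bU\bU^*\bD^{-1}\bpsi_k=N\,\bD\bU\bSigma^{-1}\bV^*\be_m .
\end{equation}
The entries of $\bU^*\bD^2\bU$ are the $\wt e_{ij}$, so this $k$ contributes
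\[
	\frac{s_k}{N}\|\bz_k\|^2=N\sum_{i,j=0}^{N-p-1}\frac{\wt e_{ij}}{\Sigma_{ii}\Sigma_{jj}}\;s_{p+m}\overline V_{mj}V_{mi}
\]
to~\eqref{EQ:Modes}. As $s_k=c_\gamma(t_k^{-2\gamma}+\chi_k)$, summing over $m$ gives the last term of~\eqref{EQ:UP}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{COR:Cost} and~\ref{COR:Noise} and Theorem~\ref{THM:General}}\label{APP:Rest}

\begin{proof}[Proof of Corollary~\ref{COR:Cost}]
For $\alpha=0$ and $k\ge p$ we have $\br_k=\bzero$, because $\bpsi_k\perp\ran\bA$. So~\eqref{EQ:Modes} and~\eqref{EQ:Key} give, for any $\alpha$,
\[
	\cE^0_{\alpha,\beta}-\cE^0_{0,\beta}=\sum_{k=p}^{N-1}s_k\|\br_k\|^2\ge0 .
\]
If equality holds, then all these $\br_k$ vanish, and~\eqref{EQ:MP} gives
\[
	0=\bpsi_\ell^*\bD^{-2}\bpsi_k=\sum_{n=0}^{N-1}t_n^{-2\alpha}\omega_N^{n(k-\ell)},\qquad 0\le \ell<p\le k<N .
\]
The difference $k-\ell$ takes every value $1,\dots,N-1$. Hence $t_n^{-2\alpha}$ is constant in $n$. As $N\ge2$, this forces $\alpha=0$.
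\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:Noise}]
Let $\bM=\bR^*\bR$. The vector $\wh\btheta-\btheta$ has mean zero and is independent of $\bdelta$, so
\[
	\bbE_\btheta\|\wh\btheta^\delta-\btheta\|^2=\cE^0_{\alpha,\beta}+\bdelta^*\bM\bdelta .
\]
The quadratic form has mean $\sigma^2\tr\bM$. For circular Gaussian noise, diagonalizing $\bM$ shows that its variance is $\sigma^4\tr(\bM^2)$. For real Gaussian noise the form equals $\bdelta^*(\operatorname{Re}\bM)\bdelta$, with the real part taken entrywise. Diagonalizing this real symmetric matrix gives the variance
\[
	2\sigma^4\|\operatorname{Re}\bM\|_F^2=2\sigma^4\big(\tr(\bM^2)-\|\operatorname{Im}\bM\|_F^2\big).
\]

It remains to show that $\tr(\bM^q)=\tau_q$. We have $\tr(\bM^q)=\tr((\bR\bR^*)^q)$. Moreover $N\bR\bR^*=\sum_{k<N}\br_k\br_k^*$, because $\sum_{k<N}\bpsi_k\bpsi_k^*=N\bI_N$. In regime (i) the $\br_k$ have disjoint supports, so $\tr(\bM^q)=N^{-q}\sum_k\|\br_k\|^{2q}=\tau_q$ by~\eqref{EQ:Spread}.

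In regime (ii), put $\bXi=(\br_p,\dots,\br_{N-1})$ and $\bZ=\bG-\bA\bXi$. Then $N\bR\bR^*=\bI_p+\bXi\bXi^*$, while~\eqref{EQ:Alias} and~\eqref{EQ:Residual} give
\[
	\bI_{N-p}+\bXi^*\bXi=\bZ^*\bZ/N=N\bV\bH\bV^* .
\]
The matrices $\bXi\bXi^*$ and $\bXi^*\bXi$ have the same nonzero eigenvalues. Hence $N^q\tr(\bM^q)=p-(N-p)+N^q\tr(\bH^q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:General}]
Lemma~\ref{LMMA:Modes} applies. For $p\ge N$ every $\rho_k$ is positive, and the argument at~\eqref{EQ:Spread} holds with $b_\ell^2$ in place of $t_\ell^{-2\beta}$. Expanding $\|\br_k-\be_\ell\|^2$ gives the first formula.

For $p\le N$, each $k<p$ contributes $2(s_k-\kappa_k)$. The proofs of~\eqref{EQ:Key} and~\eqref{EQ:Residual} require of the weights only that $\bB$ be invertible and that $\bD$ be invertible and Hermitian. The second formula follows, since $\bD\bU\bSigma^{-1}\bV^*=\bD^2\bG(\bG^*\bD^2\bG)^{-1}$ by~\eqref{EQ:SVD}.
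\end{proof}

\section{On the printed form of Theorem~\ref{THM:Main}}\label{APP:Misprints}

In \citet[Theorem 3.1]{ERY}, the place of $\wh e_{ij}$ is taken by
\[
	e'_{ij}=\sum_{m=0}^{N-p-1}\big(c_\gamma t_{p+m}^{-2\gamma}+\chi_{p+m}\big)\overline V_{im}V_{jm}.
\]
Each example below isolates one of the two differences.

\paragraph{The normalization.}
Take $N=2$, $p=1$, $P=4$, $\alpha=0$ and $\gamma=1/2$. Then $c_\gamma=12/25$, and $\bV$ is a scalar. The fit is the sample mean $\wh\theta_0=\theta_0+\theta_2$, so the error is $\kappa_1+2\kappa_2+\kappa_3=17/25$. This agrees with~\eqref{EQ:UP}. With $e'$ the formula gives $81/100$.

\paragraph{The order of the indices.}
Take $N=P=3$, $p=1$ and $\alpha=1/2$, so that all $\chi_k$ vanish. The Hermitian $2\times2$ matrices $\bX=\bG^*\bD^2\bG$ and $\bY=\bG^*\bD^4\bG$ have constant diagonals, and
\[
	X_{01}=-2-\omega_3,\qquad Y_{01}=-8-5\omega_3 .
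\]
The ratio of these entries is not real, so $\bX$ and $\bY$ do not commute. Since $\bV^*\bX\bV=\bSigma^2$ is diagonal, $\bV^*\bY\bV=\bSigma(\wt e_{ij})\bSigma$ is not. Thus $\wt e_{01}\ne0$. The eigenvectors of $\bX$ have no zero entry and the rows of $\bV$ are orthogonal, so $e'_{10}=(\kappa_1-\kappa_2)\overline V_{10}V_{00}\ne0$.

Now multiply column $0$ of both $\bU$ and $\bV$ by a number $u$ with $|u|=1$. This gives another decomposition~\eqref{EQ:SVD}. It leaves $e'$ and the $\wt e_{ii}$ unchanged, and it multiplies $\wt e_{01}$ by $\overline u$. With $e'$, the terms $i\ne j$ in~\eqref{EQ:UP} sum to
\[
	\frac{6\operatorname{Re}(\overline u\,\wt e_{01}e'_{10})}{\Sigma_{00}\Sigma_{11}},
\]
which varies with $u$, although the error does not. The index order in Theorem~\ref{THM:Main} is the one that agrees with the trace expression in the original proof.

\end{document}
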